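\documentclass[final,leqno]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dv}{\nabla\cdot}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}

\title{Block-preconditioners for Taylor--Hood magma/mantle dynamics on
  quasi-uniform meshes with bounds independent of the bulk viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This article concerns the Taylor--Hood discretisation of the
  simplified McKenzie equations with constant viscosities and
  Dirichlet velocity data. The eigenvalue bounds of Rhebergen, Wells,
  Katz and Wathen for this problem can deteriorate as the bulk
  viscosity parameter $\alpha$ grows, and they presuppose a
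  preconditioner for a grad-div operator. Known remedies change the
  discretisation, or need high degrees or split meshes. We keep the
  discrete problem and prove bounds that are independent of $\alpha$,
  the permeability and the mesh size, on quasi-uniform simplicial
  meshes in two and three dimensions on which the Taylor--Hood pair is
  stable. The preconditioner acts on an equivalent system with one
  auxiliary field. It consists of given preconditioners for the vector
  Laplacian and for a scalar reaction--diffusion operator, and of one
  new block. With $N$ unknowns, the new block costs $O(N)$ operations,
  uniformly in $\alpha$, for $P^2$--$P^1$ elements on regular
  refinements of any fixed planar triangulation. It costs
  $O(N\log(2+\alpha))$ on unstructured planar meshes, after
  $O(N(2+\alpha)^{1/2})$ set-up, and
  $O(N\log(2+\alpha)+(2+\alpha)^2)$ on regular refinements of a fixed
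  tetrahedral mesh. The original two-field matrix admits the same
  bounds for a further factor $\log(2+\alpha)$ in work. No saving in
  work is claimed on unstructured tetrahedral meshes.
\end{abstract}
\begin{keywords}
  Magma dynamics, Taylor--Hood elements, grad-div operator, block
  preconditioners, multilevel methods.
\end{keywords}
\begin{AMS}
  65F08, 65N30, 65N55, 76M10.
\end{AMS}

\section{Introduction}

Beneath mid-ocean ridges and volcanic arcs, a small fraction of the
mantle is molten. The melt percolates through a solid matrix which
creeps, and which dilates or compacts as melt enters or leaves it. The
model of McKenzie~\cite{McKenzie} describes this process by coupling
Darcy flow to compressible Stokes flow. Compaction is resisted by a
bulk viscosity that can exceed the shear viscosity by orders of
magnitude. The momentum equation then contains a grad-div term with a
large coefficient~$\alpha$.

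Rhebergen, Wells, Katz and Wathen~\cite{RWKW} discretised a simplified
form of the model with Taylor--Hood elements and analysed a block
diagonal preconditioner of Silvester--Wathen type~\cite{SW}. Their
main theorem bounds the preconditioned eigenvalues independently of
the mesh size, provided that the velocity block and a pressure matrix
are replaced by spectrally equivalent matrices. The bounds depend on
$\alpha$ in two ways. First, the lower bound for the Schur complement
is of order $1/\alpha$ if the permeability vanishes somewhere. This is
cured by rescaling the pressure mass matrix, as is now familiar in
poroelasticity~\cite{CHXY}. Second, standard multigrid for the
velocity block is not uniform in~$\alpha$. On the finest regular mesh
of the unit square in~\cite{RWKW}, the iteration count rises from 44
at $\alpha=0$ to 432 at $\alpha=1000$, despite a stronger smoother.
This second difficulty was left open, and it is our subject.

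Later work has gone around it in two ways. One is to change the
discretisation. The three-field magma formulations~\cite{RWWK,DGGH}
and the total pressure formulations of poroelasticity~\cite{LMW,ORB}
in effect project the divergence onto an inf-sup stable pressure
space; for elasticity see~\cite{Schoeberl,AHLZ}. The other is to choose
a velocity space that is stable when paired with its own divergence
(the Scott--Vogelius pair) and whose divergence-free functions can be
decomposed locally. This gives uniform solvers for degree at least
four in the plane~\cite{LWC,AP}, and for lower degrees on Alfeld and
Powell--Sabin splits~\cite{FMSW}. Stability on Freudenthal meshes of a
cube was recently proved for degree at least four~\cite{DMYZ}. These
results do not cover quadratic velocities on ordinary meshes. On the
regular mesh of a square the quadratic Scott--Vogelius pair is
unstable~\cite{Qin}, and vertex-patch multigrid is observed not to be
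uniform~\cite{FMS}. On general triangulations there can be spurious
pressure modes even when no vertex is singular~\cite{Potu}.

In this work we obtain bounds that are uniform in $\alpha$ for the
discrete problem of~\cite{RWKW} itself, without Scott--Vogelius
stability. As in the analysis of~\cite{RWKW}, the viscosities are
constant, the velocity is prescribed on the boundary and the
Taylor--Hood pair is stable. We assume in addition that the mesh is
quasi-uniform. In place of a preconditioner for the grad-div block, we
need one for the vector Laplacian only. The dependence on $\alpha$ is
moved into an operator on discontinuous piecewise polynomials, for
which we construct two uniform preconditioners.

The first construction applies in two and three dimensions and for
every fixed degree. It uses independent problems on patches about
$\sqrt{\alpha}$ cells wide, and no coarse space. With $N$ unknowns and
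large $\alpha$, one application costs $O(N\log\alpha)$ on planar
meshes, after $O(N\sqrt\alpha)$ set-up, and $O(N\log\alpha+\alpha^2)$
on regular refinements of a fixed tetrahedral mesh. The second
construction applies to $P^2$--$P^1$ elements on regular refinements
of any fixed planar triangulation. There we show that the nearly
spurious pressure modes behave like the displacements of a planar
elastic body, and we treat them by a multilevel method. The cost is
$O(N)$, with no dependence on~$\alpha$. We know of no earlier
$\alpha$-uniform method of linear complexity for this discretisation.
Theorem~\ref{thm:main} collects the results.

The article is organised as follows. Sections~\ref{s:model}
and~\ref{s:fem} give the equations and their discretisation.
Section~\ref{s:block} reduces the eigenvalue bounds to one spectral
equivalence, which is established in Section~\ref{s:construction}.
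Operation counts and the main theorem are in Section~\ref{s:cost}, and
Section~\ref{s:conclusions} concludes.

\section{Simplified magma dynamics}
\label{s:model}

Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded,
connected Lipschitz polygon or polyhedron. For a given porosity
$\phi$, the matrix velocity $\bu$ and the dynamic pressure $p$ satisfy
the non-dimensional equations~\cite{RWKW}
\begin{subequations}
\label{eq:magma}
\begin{align}
  -\dv\boldsymbol{\epsilon}(\bu)+\nabla p
    &=\nabla(\alpha\dv\bu)+\phi\mathbf{e}_3,\\
  \dv\bu&=\dv\bigl(k(\nabla p-\mathbf{e}_3)\bigr).
\end{align}
\end{subequations}
Here $\boldsymbol{\epsilon}$ is the symmetric gradient and
$\mathbf{e}_3$ is the vertical unit vector. The constant
$\alpha\ge-1/3$ equals $(r_\zeta-2/3)/2$, where $r_\zeta$ is the ratio
of bulk to shear viscosity. We put no upper bound on it. The scaled
permeability is any $k\in L^\infty(\Omega)$ with $k\ge0$. On
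$\partial\Omega$ the velocity is prescribed and
$k(\nabla p-\mathbf{e}_3)\cdot\mathbf{n}=0$. The velocity data affect
only the right-hand side of the discrete system, so we take them to be
zero.

\section{Finite element formulation}
\label{s:fem}

Let $\mathcal{T}_h$ be a conforming, shape-regular, quasi-uniform
simplicial mesh of size $h$, and fix a degree $\ell\ge2$. Let
$V_h\subset H^1_0(\Omega)$ consist of the continuous piecewise
polynomials of degree $\ell$, let $\mathbf{X}_h=V_h^d$, and put
$N=\dim\mathbf{X}_h$. Let $Z_h$ be the space of all discontinuous
piecewise polynomials of degree $\ell-1$, let $Z_h^0$ be its subspace
with zero mean, and let $\Pi:Z_h\to Z_h^0$ subtract the mean. The
Taylor--Hood pressure space is $M_h=Z_h^0\cap H^1(\Omega)$.

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the $L^2$ inner
product and norm. Integration by parts gives
$\norm{\dv\bv}\le\norm{\nabla\bv}$ and
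$2\norm{\boldsymbol{\epsilon}(\bv)}^2
=\norm{\nabla\bv}^2+\norm{\dv\bv}^2$ on $H^1_0(\Omega)^d$. The
velocity form of~\eqref{eq:magma} is therefore
\begin{equation}
  \label{eq:a}
  a(\bu,\bv)=\tfrac12(\nabla\bu,\nabla\bv)+\gamma(\dv\bu,\dv\bv),
  \qquad \gamma=\alpha+\tfrac12\ge\tfrac16 .
\end{equation}
On $Z_h$ we define the seminorm
\[
  |q|_*=\sup_{0\ne\bv\in\mathbf{X}_h}
  \frac{(q,\dv\bv)}{\norm{\nabla\bv}}\le\norm{q}.
\]
As in~\cite{RWKW}, we assume that there is a $c_1\in(0,1]$,
independent of $h$, with
\begin{equation}
  \label{eq:lbb}
  |q|_*\ge c_1\norm{q}\qquad\forall q\in M_h .
\end{equation}
No such inequality is assumed on $Z_h^0$ or on $\dv\mathbf{X}_h$.
Constants implied by $\lesssim$, $\simeq$ and $O(\cdot)$ may depend on
$\Omega$, $\ell$, $c_1$ and the shape-regularity and quasi-uniformity
constants. If $\mathcal{T}_h$ refines a fixed mesh $\mathcal{T}_0$,
they may also depend on $\mathcal{T}_0$. They never depend on $h$,
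$\alpha$ or~$k$.

Let $L$, $D$ and $C_k$ be the matrices of
$\frac12(\nabla\bu,\nabla\bv)$ on $\mathbf{X}_h$, of $-(q,\dv\bv)$ on
$Z_h^0\times\mathbf{X}_h$, and of $(k\nabla p,\nabla q)$ on $M_h$. Let
$E$ represent the inclusion $M_h\subset Z_h^0$. To simplify the
notation we use an $L^2$-orthonormal basis of $Z_h^0$; an
implementation would use a cellwise basis of $Z_h$ together with
$\Pi$. The pressure mass matrix is $Q=E^TE$, and the system studied
in~\cite{RWKW} is
\begin{equation}
  \label{eq:two}
  \mathcal{A}\begin{bmatrix}u\\p\end{bmatrix}
  =\begin{bmatrix}A&B^T\\B&-C_k\end{bmatrix}
  \begin{bmatrix}u\\p\end{bmatrix}
  =\begin{bmatrix}f\\g\end{bmatrix},
  \qquad A=L+\gamma D^TD,\quad B=E^TD .
\end{equation}
With the total pressure $t=p-\gamma\dv\bu\in Z_h^0$ it becomes
\begin{equation}
  \label{eq:three}
  \mathcal{K}\begin{bmatrix}u\\t\\p\end{bmatrix}
  =\begin{bmatrix}
    L&D^T&0\\
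    D&-\gamma^{-1}I&\gamma^{-1}E\\
    0&\gamma^{-1}E^T&-\gamma^{-1}Q-C_k
  \end{bmatrix}
  \begin{bmatrix}u\\t\\p\end{bmatrix}
  =\begin{bmatrix}f\\0\\g\end{bmatrix}.
\end{equation}
The second row says that $t=Ep+\gamma Du$, and eliminating $t$
returns~\eqref{eq:two} exactly. The total pressure variable is taken
from~\cite{LMW,ORB}. Here it lies in a space containing
$\dv\mathbf{X}_h$, so the discrete solution is unchanged, but the
stability on which those analyses rest is not available.

Finally, we set $\Sigma=DL^{-1}D^T+\gamma^{-1}I$ and
$G=\gamma^{-1}Q+C_k$. Thus
\begin{equation}
  \label{eq:Sigma}
  (\Sigma q,q)=2|q|_*^2+\gamma^{-1}\norm{q}^2
  \qquad\forall q\in Z_h^0 .
\end{equation}

\section{Uniform block diagonal preconditioners}
\label{s:block}

This section shows that a uniform preconditioner for $\Sigma$ gives
uniform preconditioners for~\eqref{eq:two} and~\eqref{eq:three}.
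Inequalities between symmetric matrices refer to their quadratic
forms. We begin with two supporting results, the first of which is
standard (cf.~\cite{SW,AN}).

\begin{lemma}
  \label{lem:saddle}
  Let $X>0$, $C\ge0$ and $S=C+YX^{-1}Y^T>0$ be symmetric. If
  $\delta_-\hat X\le X\le\delta_+\hat X$ and
  $\delta_-\hat S\le S\le\delta_+\hat S$ with $\delta_\pm>0$, then the
  eigenvalues of
  \[
    \begin{bmatrix}\hat X&0\\0&\hat S\end{bmatrix}^{-1}
    \begin{bmatrix}X&Y^T\\Y&-C\end{bmatrix}
  \]
  satisfy $\delta_-/2\le|\lambda|\le2\delta_+$.
\end{lemma}
\begin{proof}
  Suppose first that $\hat X=X$ and $\hat S=S$. After a change of
  basis both are identities, and $C=I-YY^T$. The singular value
  decomposition of $Y$ splits the matrix into entries $\pm1$ and
  blocks
  $\left[\begin{smallmatrix}1&\sigma\\ \sigma&\sigma^2-1
  \end{smallmatrix}\right]$
  with $0\le\sigma\le1$. The eigenvalues of such a block solve
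  $\lambda-1/\lambda=\sigma^2$, so $1/2\le|\lambda|\le2$. By the
  Courant--Fischer theorem, passing to general $\hat X$ and $\hat S$
  multiplies each eigenvalue by a factor in $[\delta_-,\delta_+]$.
\end{proof}

\begin{lemma}
  \label{lem:schur}
  Let $\mathcal{S}$ be the negative Schur complement of $L$ in
  $\mathcal{K}$, and let $S=BA^{-1}B^T+C_k$. Then
  \[
    \frac{c_1^2}{31}\,\mathrm{diag}(\Sigma,G)\le\mathcal{S}
    \le2\,\mathrm{diag}(\Sigma,G),
    \qquad \frac{c_1^2}{4}\,G\le S\le G .
  \]
\end{lemma}
\begin{proof}
  Put $x=|t|_*$ and $y=\norm{t-p}$. The quadratic form of
  $\mathcal{S}$ at $(t,p)$ is
  $2x^2+\gamma^{-1}y^2+(k\nabla p,\nabla p)$, which gives its upper
  bound. By~\eqref{eq:lbb}, $c_1\norm{p}\le|p|_*\le x+y$, and so
  $c_1\norm{t}\le2(x+y)$. Since $\gamma^{-1}\le6$,
  \[
    \gamma^{-1}\bigl(\norm{t}^2+\norm{p}^2\bigr)
    \le10c_1^{-2}\gamma^{-1}(x^2+y^2)
    \le30c_1^{-2}(2x^2+\gamma^{-1}y^2),
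  \]
  which gives its lower bound. By~\eqref{eq:a},
  $(1+\alpha)\norm{\dv\bv}^2\le a(\bv,\bv)
  \le(1+\alpha)\norm{\nabla\bv}^2$. Hence
  $c_1^2Q\le(1+\alpha)BA^{-1}B^T\le Q$, and the bounds for $S$ follow
  from $\gamma\le1+\alpha\le4\gamma$.
\end{proof}

Now let $P_0$, $T$ and $W$ be symmetric positive definite matrices
which, for some $0<\delta_-\le1\le\delta_+$, satisfy
\begin{gather}
  \label{eq:PT}
  \delta_-P_0\le L\le\delta_+P_0,\qquad
  \delta_-T\le G\le\delta_+T,\\
  \label{eq:W}
  \delta_-W\le\Sigma\le\delta_+W .
\end{gather}

\begin{theorem}
  \label{thm:eig}
  Assume \eqref{eq:lbb}, \eqref{eq:PT} and~\eqref{eq:W}.

  {\rm(i)} The eigenvalues of
  $\mathrm{diag}(P_0,W,T)^{-1}\mathcal{K}$ satisfy
  \begin{equation}
    \label{eq:eig}
    c_1^2\delta_-/62\le|\lambda|\le4\delta_+ .
  \end{equation}

  {\rm(ii)} There is a symmetric matrix $P$ with
  $\frac12P\le A\le\frac32P$ whose inverse is applied by at most
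  $C(\delta_-,\delta_+)\log(2+\alpha)$ applications of $P_0^{-1}$,
  $W^{-1}$, $L$, $D$ and~$D^T$. The eigenvalues of
  $\mathrm{diag}(P,T)^{-1}\mathcal{A}$ also satisfy~\eqref{eq:eig}.
\end{theorem}
\begin{proof}
  Part (i) follows from Lemmas~\ref{lem:saddle} and~\ref{lem:schur}.

  For (ii), let $\mathcal{K}_2$ be the leading $2\times2$ block of
  $\mathcal{K}$ and let $\mathcal{P}_2=\mathrm{diag}(P_0,W)$. The
  negative Schur complement in $\mathcal{K}_2$ is $\Sigma$. By
  Lemma~\ref{lem:saddle}, the eigenvalues of
  $\mathcal{Y}=\mathcal{P}_2^{-1}\mathcal{K}_2$ have moduli in
  $[\delta_-/2,2\delta_+]$. The matrix
  \[
    \mathcal{X}_\nu=\Bigl(I-\bigl(I-\mathcal{Y}^2/(4\delta_+^2)
    \bigr)^\nu\Bigr)\mathcal{Y}^{-1}\mathcal{P}_2^{-1}
  \]
  is a polynomial of degree $2\nu-1$ in $\mathcal{Y}$, multiplied by
  $\mathcal{P}_2^{-1}$. It is symmetric, and
  \[
    \pm(\mathcal{K}_2^{-1}-\mathcal{X}_\nu)
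    \le2\delta_-^{-1}\bigl(1-\delta_-^2/(16\delta_+^2)\bigr)^\nu
    \,\mathcal{P}_2^{-1}.
  \]
  Let $P^{-1}$ be the leading block of $\mathcal{X}_\nu$. The leading
  block of $\mathcal{K}_2^{-1}$ is $A^{-1}$, and that of
  $\mathcal{P}_2^{-1}$ is
  $P_0^{-1}\le\delta_+L^{-1}\le2(1+\alpha)\delta_+A^{-1}$. Hence
  $\pm(A^{-1}-P^{-1})\le\frac12A^{-1}$ for some $\nu$ of the stated
  size. Lemmas~\ref{lem:saddle} and~\ref{lem:schur} now
  give~\eqref{eq:eig} for $\mathcal{A}$.
\end{proof}

Condition~\eqref{eq:PT} concerns the vector Laplacian and a scalar
reaction--diffusion operator of the kind already required
in~\cite{RWKW}. We regard $P_0$ and $T$ as given. What remains is to
satisfy~\eqref{eq:W} cheaply. The mass matrix $W=I$ would do so if
\eqref{eq:lbb} held on $Z_h^0$. We will see at the end of
Section~\ref{ss:multilevel} that it fails on every family of regularly
refined triangulations when $\ell=2$.

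\section{Preconditioner construction}
\label{s:construction}

Both constructions of $W$ are additive, and we analyse them with the
following standard identity; see, for example,~\cite{GO}.

\begin{lemma}
  \label{lem:schwarz}
  Let $\Sigma_i$ be symmetric positive definite operators on
  finite-dimensional inner product spaces $Y_i$, and let
  $R_i:Y_i\to Z_h^0$ be linear maps whose ranges together span
  $Z_h^0$. Then $W^{-1}=\sum_iR_i\Sigma_i^{-1}R_i^T$ is positive
  definite, and
  \[
    (Wq,q)=\min\Bigl\{\sum_i(\Sigma_iq_i,q_i):
    \sum_iR_iq_i=q\Bigr\}.
  \]
\end{lemma}

We write $m_\alpha=(2+\alpha)^{1/2}$. Note that $m_\alpha>1$ and
$\gamma\le m_\alpha^2\le10\gamma$.

\subsection{Quasi-uniform meshes in two and three dimensions}
\label{ss:local}

The idea is that cutting off a pressure over a distance of $m$ cells
perturbs $|q|_*$ by $O(\norm{q}/m)$. For $m=m_\alpha$ this error is
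absorbed by the second term in~\eqref{eq:Sigma}, whatever the spurious
modes of the mesh may be.

Let $m\ge1$ and $H=mh$. Constants in this subsection are independent
of~$m$. Fix $\chi\in C_c^\infty((-1,1)^d)$ with
$\sum_{i\in\mathbb{Z}^d}\chi(x-i)^2=1$, and put
$\chi_i(x)=\chi(x/H-i)$. Let $\omega_i$ be the union of the closed
cells that meet $\mathrm{supp}\,\chi_i$, and discard empty patches.
Each $\omega_i$ lies in the ball $B_i$ with centre $Hi$ and radius
$3H$, and the doubled balls $2B_i$ have bounded overlap. Let
$\hat\chi_i$ be the piecewise constant function that agrees with
$\chi_i$ at the barycentres. Then
\begin{equation}
  \label{eq:chi}
  \sum_i\hat\chi_i^2=1,\qquad|\hat\chi_i-\chi_i|\lesssim m^{-1}.
\end{equation}

It is useful to allow some freedom in the local problems. A
\emph{local model} for $\omega_i$ is a finite mesh that contains
$\omega_i$ as a submesh, possibly with periodic identifications,
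together with a space $V_i$ of continuous piecewise polynomials of
degree $\ell$ on it. We require that the members of $V_i$ vanish on
$\partial\Omega\cap\mathrm{supp}\,\chi_i$, and that $V_i$ contain,
after extension by zero, every member of $V_h$ that vanishes outside
$\omega_i$. The \emph{minimal} model is $\omega_i$ itself with exactly
these functions.

Let $Z_i$ be the space of discontinuous piecewise polynomials of
degree $\ell-1$ on the model, and let
$\norm{z}_H^2=\norm{\nabla z}^2+H^{-2}\norm{z}^2$. We define
$\Sigma_i$ on $Z_i$ by
\begin{equation}
  \label{eq:Sigmai}
  (\Sigma_iq,q)=\sup_{(\bv,y)\in V_i^d\times V_i}
  \frac{(q,\dv\bv+H^{-1}y)^2}{\norm{\bv}_H^2+\norm{y}_H^2}
  +m^{-2}\norm{q}^2,
\end{equation}
and we set
\begin{equation}
  \label{eq:Wm}
  W_m^{-1}q=\Pi\sum_i\hat\chi_i\,\Sigma_i^{-1}(\hat\chi_iq),
  \qquad q\in Z_h^0 .
\end{equation}
Products with $\hat\chi_i$ are formed on $\omega_i$ and extended by
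zero. The scalar test function $y$ in~\eqref{eq:Sigmai} detects the
slowly varying part of $q$, which is why no coarse space is needed.

Let $I_h$ be nodal interpolation of degree~$\ell$. The next lemma is
the superapproximation property of Nitsche and Schatz~\cite{NS}.

\begin{lemma}
  \label{lem:super}
  Let $|\nabla^j\psi|\lesssim H^{-j}$ for $0\le j\le\ell+1$, and let
  $z$ be a polynomial of degree $\ell$ on a cell $K$. Then
  $\norm{\psi z-I_h(\psi z)}_{H,K}\lesssim m^{-1}\norm{z}_{H,K}$.
\end{lemma}
\begin{proof}
  Let $e=\psi z-I_h(\psi z)$. The interpolation estimate, the Leibniz
  rule and inverse inequalities give
  \[
    \norm{e}_K+h\norm{\nabla e}_K
    \lesssim h^{\ell+1}\sum_{j=0}^{\ell}H^{j-\ell-1}\norm{\nabla^jz}_K
    \lesssim\frac{h}{m}\bigl(H^{-1}\norm{z}_K+\norm{\nabla z}_K\bigr).
  \]
  The claim follows because $h\le H$.
\end{proof}

We will also use Bogovski\u{\i}'s theorem~\cite[Section~III.3]{Galdi}.
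On a bounded Lipschitz domain, every $\eta\in H^1_0(\Omega)$ with zero
mean equals $\dv\bz$ for some $\bz\in H^2_0(\Omega)^d$ with
\begin{equation}
  \label{eq:bog}
  \norm{\nabla\bz}\lesssim\norm{\eta},\qquad
  \norm{\nabla^2\bz}\lesssim\norm{\nabla\eta}.
\end{equation}

\begin{theorem}
  \label{thm:local}
  On the meshes of Section~\ref{s:fem}, for every $m\ge1$ and every
  choice of local models,
  \begin{equation}
    \label{eq:local}
    (W_mq,q)\simeq|q|_*^2+m^{-2}\norm{q}^2\qquad\forall q\in Z_h^0 .
  \end{equation}
  In particular, $W_{m_\alpha}\simeq\Sigma$.
\end{theorem}
\begin{proof}
  We apply Lemma~\ref{lem:schwarz} with $R_iq_i=\Pi(\hat\chi_iq_i)$.

  For the lower bound, let $q=\sum_iR_iq_i$ be any decomposition. By
  bounded overlap, $\norm{q}^2\lesssim\sum_i\norm{q_i}^2$. Let
  $\bv\in\mathbf{X}_h$, extended by zero outside $\Omega$. If
  $\mathrm{supp}\,\chi_i$ meets $\partial\Omega$, put $\bz_i=\bv$. In
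  this case a fixed fraction of $2B_i$ lies outside $\Omega$, because
  $\Omega$ is bounded and Lipschitz. Otherwise let $\bz_i$ be $\bv$
  minus its mean over $2B_i$. In both cases the Poincar\'e inequality
  gives $\norm{\bz_i}_{H,\omega_i}\lesssim\norm{\nabla\bv}_{2B_i}$.
  The functions
  \[
    \bv_i=I_h(\chi_i\bz_i),\qquad y_i=-I_h(H\nabla\chi_i\cdot\bz_i)
  \]
  vanish on $\partial\Omega$ and outside $\omega_i$, so they are
  admissible in~\eqref{eq:Sigmai}. Since
  $\chi_i\dv\bv=\dv(\chi_i\bz_i)-\nabla\chi_i\cdot\bz_i$,
  Lemma~\ref{lem:super} and~\eqref{eq:chi} show that
  \[
    \norm{\bv_i}_H+\norm{y_i}_H
    +m\norm{\hat\chi_i\dv\bv-\dv\bv_i-H^{-1}y_i}
    \lesssim\norm{\nabla\bv}_{2B_i}.
  \]
  Hence
  $(\hat\chi_iq_i,\dv\bv)\lesssim
  (\Sigma_iq_i,q_i)^{1/2}\norm{\nabla\bv}_{2B_i}$. Summing over $i$
  gives $|q|_*^2\lesssim\sum_i(\Sigma_iq_i,q_i)$.

  For the upper bound, fix $\theta\in C_c^\infty(\Omega)$ with
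  integral one. Given $q\in Z_h^0$, let $\tilde q=q-(q,\theta)$. Then
  $(\tilde q,\theta)=0$, $|\tilde q|_*=|q|_*$ and
  $\norm{\tilde q}\lesssim\norm{q}$. The functions
  $q_i=\hat\chi_i\tilde q$ satisfy $\sum_iR_iq_i=q$ and
  $\sum_i\norm{q_i}^2=\norm{\tilde q}^2$. By duality it suffices to
  prove
  \begin{equation}
    \label{eq:goal}
    \sum_i(q_i,\dv\bv_i+H^{-1}y_i)\lesssim|q|_*+m^{-1}\norm{q}
  \end{equation}
  for all $(\bv_i,y_i)\in V_i^d\times V_i$ with
  $\sum_i(\norm{\bv_i}_H^2+\norm{y_i}_H^2)=1$. Put
  \[
    \bw=\sum_i\chi_i\bv_i,\qquad
    \eta=\sum_i\bigl(H^{-1}\chi_iy_i-\nabla\chi_i\cdot\bv_i\bigr).
  \]
  These functions are in $H^1_0$, and
  $\norm{\nabla\bw}+\norm{\eta}+H\norm{\nabla\eta}\lesssim1$.
  By~\eqref{eq:chi}, the left side of~\eqref{eq:goal} equals
  $(\tilde q,\dv\bw+\eta)+O(m^{-1}\norm{q})$.

  Apply~\eqref{eq:bog} to $\eta-\theta\int_\Omega\eta$, noting that
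  $|\int_\Omega\eta|\lesssim\norm{\eta}\lesssim\norm{\nabla\eta}$. We
  obtain $\bz\in H^2_0(\Omega)^d$ with
  $(\tilde q,\eta)=(\tilde q,\dv\bz)$, $\norm{\nabla\bz}\lesssim1$ and
  $\norm{\nabla^2\bz}\lesssim H^{-1}$. As $d\le3$, the interpolant
  $I_h\bz$ is defined, and
  $\norm{\nabla(\bz-I_h\bz)}\lesssim h/H=m^{-1}$.
  Lemma~\ref{lem:super} gives
  $\norm{\nabla(\bw-I_h\bw)}\lesssim m^{-1}$. Therefore
  \[
    (\tilde q,\dv\bw+\eta)
    =(\tilde q,\dv I_h(\bw+\bz))+O(m^{-1}\norm{q}).
  \]
  Here $I_h(\bw+\bz)\in\mathbf{X}_h$ and
  $\norm{\nabla I_h(\bw+\bz)}\lesssim1$, which proves~\eqref{eq:goal}.
\end{proof}

\subsection{Regularly refined meshes in two dimensions}
\label{ss:multilevel}

We now take $d=2$ and $\ell=2$, and remove the patch problems
altogether. Let $\mathcal{T}_0$ be any conforming triangulation of
$\Omega$. We call its triangles, edges and vertices \emph{coarse}. Let
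$\mathcal{T}_j$ be obtained by $j$ rounds of subdivision of every
triangle into four congruent ones, and let
$\mathcal{T}_h=\mathcal{T}_J$ with $J\ge2$. In this subsection
$h_j=2^{-j}$ and $h=h_J$, which is comparable to the mesh size.

We first express $|q|_*$ in local terms. For $q\in Z_h$ and a vertex
$a$ of a cell $K$, with hat function $\lambda_a$, let
$\mu_{K,a}=3|K|^{-1}\int_Kq\lambda_a$. These moments form a vector
$\mu_K\in\mathbb{R}^3$. They determine $q$, and
$\norm{q}^2\simeq h^2\sum_K|\mu_K|^2$. The average of the entries of
$\mu_K$ is the mean of $q$ over $K$, and we write $\bar q$ for the
piecewise constant function of these means. List the vertices of a
cell anticlockwise as $a,b,c$. For each edge $e$ and each vertex $a$
not contained in $\partial\Omega$, define the \emph{residuals}
\[
  r_e(q)=\frac1h\sum_{K\supset e}
  \bigl(\mu_{K,a}(a-c)+\mu_{K,b}(c-b)\bigr),\qquad
  r_a(q)=\frac1h\sum_{K\ni a}\mu_{K,a}(c-b).
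\]
In the first sum, each of the two cells is labelled so that $e=ab$.
Adding the contributions of each cell gives
\begin{equation}
  \label{eq:hat}
  2r_a(q)+\sum_{e\ni a}r_e(q)=\frac3h\sum_{K\ni a}\bar q_K\,(c-b).
\end{equation}

\begin{proposition}
  \label{prop:res}
  For all $q\in Z_h$,
  \[
    h^2\sum_e|r_e(q)|^2+h^2\sum_a|r_a(q)|^2\lesssim|q|_*^2
    \lesssim\norm{\bar q}^2+h^2\sum_e|r_e(q)|^2 .
  \]
\end{proposition}
\begin{proof}
  On $K$ we have $2|K|\nabla\lambda_a=(c-b)^\perp$, where $\perp$ is
  anticlockwise rotation by a right angle. So, for
  $\bw\in\mathbb{R}^2$,
  \[
    (q,\dv(\lambda_a\lambda_b\bw))=\tfrac h6\,\bw\cdot r_e(q)^\perp,
    \qquad
    (q,\dv(\lambda_a^2\bw))=\tfrac h3\,\bw\cdot r_a(q)^\perp .
  \]
  Testing with
  $\sum_e\lambda_a\lambda_br_e^\perp+\sum_a\lambda_a^2r_a^\perp$ gives
  the first bound. For the second, write $\bv\in\mathbf{X}_h$ as
  $\bv_1+\sum_e\lambda_a\lambda_b\bw_e$, where $\bv_1$ is its
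  piecewise linear interpolant. By scaling,
  $\norm{\nabla\bv_1}^2+\sum_e|\bw_e|^2\lesssim\norm{\nabla\bv}^2$,
  and $(q,\dv\bv_1)=(\bar q,\dv\bv_1)$.
\end{proof}

Let $\Delta$ be a coarse triangle with anticlockwise vertices
$z_1,z_2,z_3$, barycentric coordinates
$\beta=(\beta_1,\beta_2,\beta_3)$ and side vectors
$\bt_i=z_{i+2}-z_{i+1}$, with indices taken modulo three. Note that
$\bt_1+\bt_2+\bt_3=0$. Each cell $K\subset\Delta$ is the image of
$\Delta$ under a homothety with ratio $s_Kh$, where $s_K=\pm1$. We
number the vertices of $K$ and the entries of $\mu_K$ accordingly. Put
\[
  \Gamma_i\mu=\mu_{i+1}\bt_{i+2}+\mu_{i+2}\bt_{i+1}.
\]
Then $K$ contributes $s_K\Gamma_i\mu_K$ to the residual of the edge
opposite its vertex $i$, and $s_K\mu_{K,i}\bt_i$ to the residual of
that vertex. In particular, if $e$ is parallel to $\bt_i$ and is
shared by cells $K,K'\subset\Delta$, then
\begin{equation}
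  \label{eq:inner}
  r_e(q)=\pm\Gamma_i(\mu_K-\mu_{K'}).
\end{equation}
The map $\Gamma_i$ is injective on
$\mathbb{R}^3_0=\{\mu:\mu_1+\mu_2+\mu_3=0\}$.

Let $U$ be an $\mathbb{R}^3$-valued function that is continuous on
each coarse triangle. On a coarse edge $F$ that is side $i$ of
$\Delta$ and side $i'$ of $\Delta'$, we define its \emph{jump}
\[
  [U]_F=\Gamma^{\Delta}_i\,U|_\Delta
  +\Gamma^{\Delta'}_{i'}\,U|_{\Delta'}.
\]
There is no jump on $\partial\Omega$. With $\one=(1,1,1)$, we call $U$
\emph{flat} on $\Delta$ if
\[
  U=\xi+\rho\bigl(\beta-\tfrac13\one\bigr),\qquad
  \xi\in\mathbb{R}^3,\quad\rho\in\mathbb{R}.
\]
The average of the components of $U$ is then a constant
$\bar U_\Delta$. We associate with $U$ the function $U^\flat$ whose
moments are
\begin{equation}
  \label{eq:flat}
  \mu_K=U(x_K)+\tfrac16s_Kh\rho\,\one,
\end{equation}
where $x_K$ is the barycentre. Equivalently, $\mu_{K,i}$ is the value
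of $U_i$ at the midpoint of either edge through vertex $i$ of $K$.
This also equals the value of $U_i$ at that vertex minus $s_Kh\rho/2$.

Let $\mathcal{N}_f$ consist of the functions $U^\flat$ for which $U$
is flat on every coarse triangle, is $\mathbb{R}^3_0$-valued and has
no jumps. A \emph{corner function} is a member of $Z_h$ with
$\mu_{K,a}=0$ unless $a$ is a coarse vertex. Let $\mathcal{N}_c$
consist of the corner functions whose edge residuals vanish, and let
$\mathcal{N}=\mathbb{R}+\mathcal{N}_f+\mathcal{N}_c$. The linear
conditions that define $\mathcal{N}_f$ and $\mathcal{N}_c$ depend only
on $\mathcal{T}_0$, and $\dim\mathcal{N}\lesssim1$.

\begin{lemma}
  \label{lem:flat}
  {\rm(i)} If $U$ is flat on $\Delta$, then the residuals of $U^\flat$
  vanish on all edges and vertices interior to $\Delta$. Conversely,
  let $a$ be a vertex interior to $\Delta$. If $r_a(q)=0$ and
  $r_e(q)=0$ for the six edges at $a$, then $q=U^\flat$ on the six
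  cells at $a$, for some flat~$U$.

  {\rm(ii)} Let $U$ be flat on $\Delta$ and $\Delta'$, and let their
  common edge $F$ be side $i$ of $\Delta$. For an edge $e\subset F$
  with midpoint $x_e$, and a vertex $a$ interior to $F$,
  \begin{equation}
    \label{eq:interface}
    r_e(U^\flat)=[U]_F(x_e),\qquad
    r_a(U^\flat)=-[U]_F(a)-3(\bar U_\Delta-\bar U_{\Delta'})\bt_i .
  \end{equation}

  {\rm(iii)} $|w|_*=0$ for all $w\in\mathcal{N}$.
\end{lemma}
\begin{proof}
  By the midpoint description of~\eqref{eq:flat}, a cell contributes
  $s_K\Gamma_iU(x_e)$ to $r_e(U^\flat)$. This proves the statements
  about the edge residuals of $U^\flat$ in (i) and (ii).

  Let $a$ be interior to $\Delta$, and let $K_j^\pm$ be the cell of
  sign $\pm$ that has $a$ as its vertex~$j$. Then
  \[
    r_a(q)=\sum_j\bigl(\mu_{K_j^+,j}-\mu_{K_j^-,j}\bigr)\bt_j ,
  \]
  which vanishes exactly when the three differences are equal. For
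  $U^\flat$ they all equal $-h\rho$. For the converse, the line
  through $a$ parallel to $\bt_j$ divides the six cells into two
  groups of three, one containing $K_j^+$ and the other $K_j^-$.
  By~\eqref{eq:inner}, $\mu_{K,j}$ is constant on each group. Let
  $U_j(a)$ be the average of these two constants, and let $-h\rho$ be
  the common difference. Then $q=U^\flat$ on the six cells.

  A vertex $a$ interior to side $i$ belongs to three cells of
  $\Delta$, namely $K_{i+1}^+$, $K_{i+2}^+$ and $K_i^-$. Their terms
  in $\rho$ sum to $-\frac12h\rho(\bt_1+\bt_2+\bt_3)=0$. They
  therefore contribute
  \[
    U_{i+1}(a)\bt_{i+1}+U_{i+2}(a)\bt_{i+2}-U_i(a)\bt_i
    =-\Gamma_iU(a)-3\bar U_\Delta\bt_i
  \]
  to $r_a(U^\flat)$. The side vector of $F$ in $\Delta'$ is $-\bt_i$,
  and (ii) follows.

  For (iii) it suffices to show that all residuals vanish on
  $\mathcal{N}_f$ and $\mathcal{N}_c$, since the test functions in the
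  proof of Proposition~\ref{prop:res} span $\mathbf{X}_h$. Only the
  residuals at interior coarse vertices $z$ remain to be checked. For
  a corner function, $r_z=-\sum_{e\ni z}r_e$, which settles
  $\mathcal{N}_c$. Let $U^\flat\in\mathcal{N}_f$, and let $z$ be
  vertex $i$ of $\Delta$. Then $\Delta$ contributes
  $(U_i(z)-h\rho/2)\bt_i$ to $r_z$. Let $x'$ and $x''$ be the points
  of sides $i+1$ and $i+2$ at which $\beta_i=1-h/3$. Since
  $\bar U_\Delta=0$,
  \[
    \Gamma_{i+1}U(x')+\Gamma_{i+2}U(x'')
    =-2\bigl(U_i(z)-h\rho/2\bigr)\bt_i .
  \]
  Summing over the coarse triangles at $z$ expresses $-2r_z$ as a sum
  of values of jumps of $U$. These are zero.
\end{proof}

On the regular mesh of a square, $\mathcal{N}$ has dimension six.
Spurious modes on that mesh were studied by Qin~\cite{Qin}. The next
lemma is the central estimate. It says that, modulo $\mathcal{N}$, the
seminorm controls the cell means with no loss in~$h$.

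\begin{lemma}
  \label{lem:key}
  Every $q\in Z_h$ can be written as $q=q'+w$ with $w\in\mathcal{N}$
  and
  \begin{equation}
    \label{eq:key}
    \norm{\bar q'}+h\norm{q'}\lesssim|q|_*,\qquad
    \norm{q'}\lesssim\norm{q}.
  \end{equation}
\end{lemma}
\begin{proof}
  Put $R=h^{-1}|q|_*$. By Proposition~\ref{prop:res}, the squares of
  all residuals of $q$ sum to $O(R^2)$. We construct
  $q'=q-U^\flat-w_c$, where $U$ is flat on each coarse triangle and
  $w_c$ is a corner function, so that the moments $\mu'$ of $q'$
  satisfy
  \begin{equation}
    \label{eq:H1}
    \sum_{K\sim K'}|\mu'_K-\mu'_{K'}|^2+h^2\sum_K|\mu'_K|^2
    \lesssim R^2 .
  \end{equation}
  Here $K\sim K'$ means that the cells share an edge and lie in the
  same coarse triangle. We then adjust $U$ and $w_c$.

  \emph{Step 1: one coarse triangle.} For a vertex $a$ interior to
  $\Delta$, let $R_a^2$ be the sum of the squares of the seven
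  residuals in Lemma~\ref{lem:flat}(i). These residuals are a linear
  function of eighteen moments, and the function does not depend on
  $a$ or $h$. By that lemma there is a flat $U^a$, with parameter
  $\rho^a$, such that the moments of $q-(U^a)^\flat$ on the six cells
  at $a$ are $O(R_a)$. Two neighbouring interior vertices $a$ and $b$
  share two cells of opposite sign. So~\eqref{eq:flat} gives
  \begin{equation}
    \label{eq:neighbour}
    |U^a(b)-U^b(b)|+h|\rho^a-\rho^b|\lesssim R_a+R_b .
  \end{equation}

  The interior vertices span a triangle $\Delta^\circ$, homothetic to
  $\Delta$ with ratio $1-3h\ge1/4$. Let $\hat U$ be the continuous
  piecewise linear function on $\Delta^\circ$ with $\hat U(a)=U^a(a)$.
  On each cell of $\Delta^\circ$ let $\hat\rho=\rho^a$ for one of its
  vertices~$a$. By~\eqref{eq:neighbour},
  \[
    \norm{\nabla\hat U-\hat\rho\,\nabla\beta}_{\Delta^\circ}
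    \lesssim R .
  \]
  In the coordinates $(\beta_1,\beta_2)$, the gradient of the planar
  field $(\hat U_2,-\hat U_1)$ is therefore within $O(R)$ in $L^2$ of
  the skew matrix
  $\hat\rho\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.
  Korn's second inequality gives a constant $\rho$ with
  $\norm{\hat\rho-\rho}_{\Delta^\circ}\lesssim R$. The Poincar\'e
  inequality then gives a flat $U$ with this parameter and with
  $\norm{\hat U-U}_{\Delta^\circ}\lesssim R$. Hence
  \[
    h^2\sum_a\bigl(|\rho^a-\rho|^2+|U^a(a)-U(a)|^2\bigr)\lesssim R^2 .
  \]

  On each cell at $a$, the moment vector of $q-U^\flat$ is
  $U^a(a)-U(a)+O(R_a+h|\rho^a-\rho|)$. Apart from the three corner
  cells of $\Delta$, every cell has an interior vertex, and any two
  adjacent cells share one. This proves~\eqref{eq:H1} for the terms
  that involve no corner cell. Now let $K$ be the corner cell at $z_i$
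  and $K'$ its neighbour in $\Delta$. By~\eqref{eq:inner} and
  Lemma~\ref{lem:flat}(i), entries $i+1$ and $i+2$ of
  $\mu'_K-\mu'_{K'}$ are $O(R)$. We choose $w_c$ on $K$ so that entry
  $i$ is zero. This proves~\eqref{eq:H1}.

  \emph{Step 2: the coarse edges.} On each $\Delta$, average the
  $\mu'_K$ at the vertices and apply the trace theorem to the
  resulting piecewise linear function. By~\eqref{eq:H1},
  $h\sum|\mu'_K|^2\lesssim R^2$, where the sum is over the cells that
  touch $\partial\Delta$. On an interior coarse edge $F$, consider the
  edges and vertices that do not touch the ends of $F$. The residuals
  of $w_c$ vanish there, so the residuals of $U^\flat$ are those of
  $q-q'$. The sum of their squares is thus $O(R^2/h)$. Since $[U]_F$
  is affine and $h\le1/4$, \eqref{eq:interface} gives
  \[
    \max_F|[U]_F|+|\bar U_\Delta-\bar U_{\Delta'}|\lesssim R .
  \]
  The jumps and differences on the left are a linear function of the
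  parameters $(\xi,\rho)$ of $U$, and this function is independent of
  $h$. We may therefore change the parameters by $O(R)$ so that it
  vanishes for every~$F$. By~\eqref{eq:flat}, this
  preserves~\eqref{eq:H1}. Since $\Omega$ is connected and
  $[\one]_F=0$, we now have $U^\flat\in\mathbb{R}+\mathcal{N}_f$.

  \emph{Step 3: the coarse vertices.} Let $e\subset F$ touch an end of
  $F$, and let $\tilde e$ be the next edge on $F$. By~\eqref{eq:H1},
  \[
    r_e(q')=r_{\tilde e}(q')+O(R)=r_{\tilde e}(q)+O(R)=O(R).
  \]
  Hence $r_e(w_c)=r_e(q)-r_e(q')=O(R)$. All other edge residuals of
  $w_c$ vanish. The map from the moments of $w_c$ to its edge
  residuals is independent of $h$, so changing these moments by $O(R)$
  puts $w_c$ in $\mathcal{N}_c$. Again~\eqref{eq:H1} is preserved.
  Next we subtract from $q'$ its mean over $\Omega$, which also
  preserves~\eqref{eq:H1}. Now $w=q-q'\in\mathcal{N}$, so $q'$ has the
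  same residuals and seminorm as $q$. By~\eqref{eq:H1},
  $h\norm{q'}\lesssim hR=|q|_*$.

  \emph{Step 4: the cell means.} Apply~\eqref{eq:hat} to $q'$ at a
  vertex interior to $F$. The three vectors $c-b$ on the side of
  $\Delta$ sum to $-2h\bt_i$, and those on the other side sum to
  $2h\bt_i$. The difference of $\bar q'$ across $F$ at this vertex is
  therefore bounded by the adjacent residuals and the adjacent
  differences in~\eqref{eq:H1}. Writing $d_e$ for the difference of
  $\bar q'$ across an interior edge $e$, we obtain
  $\sum_ed_e^2\lesssim R^2$.

  We now use an argument of Verf\"urth~\cite{Verfuerth}. Choose
  $\bv\in H^1_0(\Omega)^2$ with $\dv\bv=\bar q'$ and
  $\norm{\nabla\bv}\lesssim\norm{\bar q'}$, and let $\bv_1$ be its
  piecewise linear Scott--Zhang interpolant~\cite{SZ}. Then
  $\norm{\nabla\bv_1}^2+h^{-1}\sum_e\norm{\bv-\bv_1}_e^2
  \lesssim\norm{\nabla\bv}^2$, and
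  \[
    \norm{\bar q'}^2=(q',\dv\bv_1)
    +\sum_ed_e\int_e(\bv-\bv_1)\cdot\mathbf{n}_e
    \lesssim(|q|_*+hR)\norm{\bar q'} .
  \]
  This completes the proof of the first bound in~\eqref{eq:key}.

  \emph{Step 5: the $L^2$ bound.} Write $w=w_0+w_f+w_c$, with $w_0$
  constant and $w_f\in\mathcal{N}_f$. By Step~4,
  $\norm{\bar w}\le\norm{\bar q}+\norm{\bar q'}\lesssim\norm{q}$. Off
  the corner cells of $\Delta$ we have
  $\bar w=w_0\pm h\rho_\Delta/6$, and each sign occurs on a fixed
  fraction of $\Delta$. Thus $|w_0|+h|\rho_\Delta|\lesssim\norm{q}$,
  and then $\norm{w_c}\simeq\norm{\bar w_c}\lesssim\norm{q}$.

  Let $w'$ be the $L^2$ projection of $q'$ onto $\mathcal{N}_f$. Both
  $q'$ and $q-w_0-w_c$ have $q'-w'$ as their component orthogonal to
  $\mathcal{N}_f$. So $\norm{q'-w'}\le\norm{q'}$ and
  $\norm{q'-w'}\lesssim\norm{q}$. The first moment of $w'$ varies
  linearly across $\Delta$ with slope $\rho'_\Delta$, so
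  $|\rho'_\Delta|\lesssim\norm{w'}$. By~\eqref{eq:flat},
  $\norm{\bar w'}\lesssim h\norm{w'}\le h\norm{q'}\lesssim|q|_*$.
  Hence $q'-w'$ satisfies both bounds in~\eqref{eq:key}.
\end{proof}

We can now define the preconditioner. Let $\mathcal{U}_j$ consist of
the $\mathbb{R}^3_0$-valued functions that are piecewise linear on
$\mathcal{T}_j$, continuous on each coarse triangle, and have no
jumps. These spaces are nested. The absence of jumps is a condition at
each vertex of $\mathcal{T}_j$ separately: it is a homogeneous linear
system for the values taken there from the adjacent coarse triangles.
Only finitely many different systems occur over all vertices and all
levels. Multiplying an orthonormal basis of each solution space by the
hat function gives a basis $\Psi_j$ of $\mathcal{U}_j$, for which
$\norm{\sum c_\psi\psi}^2\simeq h_j^2\sum c_\psi^2$.

Let $\iota U\in Z_h$ be the function with moments $\mu_K=U(x_K)$, and
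let $\Pi_{\mathcal N}$ be the $L^2$ projection onto $\mathcal{N}$. Let
$j_0$ be the least $j\ge0$ with $h_j\le m_\alpha h$. Then $j_0\le J$,
and
\begin{equation}
  \label{eq:j0}
  \gamma^{-1}\lesssim h^2h_{j_0}^{-2}\lesssim\gamma^{-1}+h^2 .
\end{equation}
For $q\in Z_h^0$ we set
\begin{equation}
  \label{eq:WML}
  W_{\rm ML}^{-1}q=\Pi\Bigl(q+h^{-2}\sum_{j=j_0}^J\sum_{\psi\in\Psi_j}
  (q,\iota\psi)\,\iota\psi+\gamma\,\Pi_{\mathcal N}q\Bigr).
\end{equation}
The middle term is a Bramble--Pasciak--Xu (BPX) sum~\cite{BPX}, with
the coarse levels omitted as is usual for reaction--diffusion
problems. We need two classical estimates on a single
triangle~\cite{Oswald}. Let $\Pi_j$ be the $L^2(\Delta)$ projection
onto the continuous piecewise linear functions of level $j$. For
$U\in H^1(\Delta)$, and for functions $U_j$ in the range of $\Pi_j$,
\begin{equation}
  \label{eq:bpx}
  \Bigl\lVert\nabla\sum_jU_j\Bigr\rVert_\Delta^2
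  \lesssim\sum_jh_j^{-2}\norm{U_j}_\Delta^2,\qquad
  \sum_jh_j^{-2}\norm{U-\Pi_jU}_\Delta^2
  \lesssim\norm{\nabla U}_\Delta^2 .
\end{equation}
Below, $\Pi_j$ and $\nabla$ act on each coarse triangle separately,
and $\norm{[U]}$ is the $L^2$ norm over the interior coarse edges.

\begin{theorem}
  \label{thm:multilevel}
  For $d=2$, $\ell=2$ and regular refinements of a fixed triangulation
  $\mathcal{T}_0$, we have $W_{\rm ML}\simeq\Sigma$, uniformly in
  $J\ge2$ and $\alpha\ge-1/3$.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:schwarz}, $(W_{\rm ML}q,q)$ is comparable to the
  minimum of
  \begin{equation}
    \label{eq:split}
    \norm{q_0}^2+h^2\sum_{j=j_0}^Jh_j^{-2}\norm{U_j}^2
    +\gamma^{-1}\norm{w}^2
  \end{equation}
  over $q_0\in Z_h$, $U_j\in\mathcal{U}_j$ and $w\in\mathcal{N}$ with
  $q=\Pi(q_0+\sum_j\iota U_j+w)$.

  Take any such decomposition, and put $U=\sum_jU_j\in\mathcal{U}_J$.
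  The cell means of $\iota U$ are zero. If $U(x_K)$ is replaced by
  $U|_K(x_e)$ in both terms of $r_e(\iota U)$, the result is zero.
  This follows from~\eqref{eq:inner} inside a coarse triangle and from
  $[U]_F=0$ on a coarse edge. The replacement changes each term by
  $O(\norm{\nabla U}_K)$. Proposition~\ref{prop:res} therefore gives
  \begin{equation}
    \label{eq:iota}
    |\iota U|_*\lesssim h\norm{\nabla U}
    \qquad\forall U\in\mathcal{U}_J .
  \end{equation}
  By the Cauchy--Schwarz inequality and~\eqref{eq:j0},
  \[
    \gamma^{-1}\norm{\iota U}^2
    \lesssim\gamma^{-1}h_{j_0}^2\sum_jh_j^{-2}\norm{U_j}^2
    \lesssim h^2\sum_jh_j^{-2}\norm{U_j}^2 .
  \]
  Also $|q_0|_*\le\norm{q_0}$, $|w|_*=0$ and $\gamma^{-1}\le6$. With
  \eqref{eq:bpx}, this shows that $(\Sigma q,q)$ is bounded by a
  multiple of~\eqref{eq:split}.

  Conversely, let $q\in Z_h^0$ and take $q=q'+w$ from
  Lemma~\ref{lem:key}. Put $y=q'-\bar q'$ and
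  $\Lambda^2=\sum_e|r_e(y)|^2$. By Proposition~\ref{prop:res},
  \[
    h\Lambda\lesssim|y|_*\le|q'|_*+\norm{\bar q'}\lesssim|q|_* .
  \]
  The moment vectors of $y$ lie in $\mathbb{R}^3_0$, on which each
  $\Gamma_i$ is injective. By~\eqref{eq:inner}, their difference
  across an edge $e$ inside a coarse triangle is $O(|r_e(y)|)$. On
  each coarse triangle, let $U$ be the continuous piecewise linear
  function obtained by averaging these vectors at the vertices. On a
  cell $K$, it differs from the moment vector of $y$ by at most a
  multiple of the neighbouring residuals. Hence
  \begin{equation}
    \label{eq:avg}
    \norm{\nabla U}+h^{-1}\norm{y-\iota U}+h^{-1/2}\norm{[U]}
    \lesssim\Lambda,\qquad\norm{U}\lesssim\norm{q'} .
  \end{equation}

  Let $\varepsilon_j=h_j^{-1}\norm{U-\Pi_jU}$, so that
  $\sum_j\varepsilon_j^2\lesssim\Lambda^2$ by~\eqref{eq:bpx}. At each
  vertex of $\mathcal{T}_j$, project the values of $\Pi_jU$
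  orthogonally onto the solution space of the jump conditions. This
  gives $\tilde U_j\in\mathcal{U}_j$ with
  $\norm{\Pi_jU-\tilde U_j}\lesssim h_j^{1/2}\norm{[\Pi_jU]}$. We have
  $\Pi_jU=U-\sum_{l=j}^{J-1}(\Pi_{l+1}-\Pi_l)U$. The term with index
  $l$ has $L^2$ norm at most $h_l\varepsilon_l$, so by an inverse
  inequality its traces on the coarse edges have norm
  $O(h_l^{1/2}\varepsilon_l)$. With~\eqref{eq:avg},
  \[
    h_j^{-1}\norm{\Pi_jU-\tilde U_j}
    \lesssim2^{(j-J)/2}\Lambda
    +\sum_{l=j}^{J-1}2^{(j-l)/2}\varepsilon_l .
  \]
  Young's convolution inequality now gives
  $\sum_{j\le J}h_j^{-2}\norm{U-\tilde U_j}^2\lesssim\Lambda^2$.

  Choose $U_{j_0}=\tilde U_{j_0}$, $U_j=\tilde U_j-\tilde U_{j-1}$ for
  $j>j_0$, and $q_0=\bar q'+y-\iota\tilde U_J$. Then
  $q=q_0+\sum_j\iota U_j+w$, and~\eqref{eq:split} is bounded by a
  multiple of
  \[
    \norm{\bar q'}^2+h^2\Lambda^2+h^2h_{j_0}^{-2}\norm{q'}^2
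    +\gamma^{-1}\norm{w}^2 .
  \]
  By~\eqref{eq:j0} and~\eqref{eq:key}, this is
  $O(|q|_*^2+\gamma^{-1}\norm{q}^2)$.
\end{proof}

Estimate~\eqref{eq:iota} also shows why a new block is needed. For
$2\le j<J$ and $U\in\mathcal{U}_j$ we have $\iota U\in Z_h^0$,
$\norm{\iota U}\simeq\norm{U}$ and
$|\iota U|_*\lesssim2^{j-J}\norm{U}$. So $\Sigma$ has at least
$\dim\mathcal{U}_j\simeq4^j$ eigenvalues of size
$O(4^{j-J}+\gamma^{-1})$, while its largest eigenvalue is at least
$2c_1^2$. With the mass matrix in place of $W$, the ratio
$\delta_+/\delta_-$ in~\eqref{eq:W} is therefore at least a multiple
of $\min(\gamma,h^{-2})$. Removing a bounded number of modes does not
change this.

\section{Computational cost}
\label{s:cost}

We count operations in exact arithmetic. In three dimensions,
\emph{regular refinement} means the Freudenthal subdivision of each
tetrahedron of $\mathcal{T}_0$ into $n^3$ cells, with
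$n=2^J$~\cite{Bey}. On each coarse tetrahedron this subdivision is
part of an affine image of the Kuhn triangulation of $\mathbb{R}^3$,
which is invariant under translation by the coarse edge vectors
divided by~$n$.

\begin{lemma}
  \label{lem:cost}
  Let $m\ge1$.

  {\rm(i)} If $d=2$ and minimal models are used, then $W_m^{-1}$ can
  be applied in $O(N\log(1+m))$ operations after $O(Nm)$ set-up.

  {\rm(ii)} If $d=3$ and $\mathcal{T}_h$ is a regular refinement of
  $\mathcal{T}_0$, then for suitable models an operator spectrally
  equivalent to $W_m^{-1}$ can be set up and applied in
  $O(N\log(1+m)+m^4)$ operations.
\end{lemma}
\begin{proof}
  Let $L_i$ and $D_i$ be the matrices of the denominator and of the
  pairing in~\eqref{eq:Sigmai}, with a cellwise orthonormal basis of
  $Z_i$. Then $\Sigma_i=D_iL_i^{-1}D_i^T+m^{-2}I$, and
  \[
    \Sigma_i^{-1}=m^2\bigl(I-D_iA_i^{-1}D_i^T\bigr),\qquad
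    A_i=m^{-2}L_i+D_i^TD_i .
  \]
  The matrix $A_i$ is positive definite, and it couples only unknowns
  that share a cell.

  (i) The sizes $N_i$ of the local problems satisfy $N_i\lesssim m^2$
  and $\sum_iN_i\lesssim N$. On a planar finite element mesh, nested
  dissection computes a Cholesky factor with $O(N_i\log(1+N_i))$
  entries in $O(N_i^{3/2})$ operations~\cite{LRT}. Summing over $i$
  proves (i).

  (ii) Let $H_0>0$ be a small constant depending on $\mathcal{T}_0$,
  and suppose that $H\le H_0$. For a given patch, let $\tau$ be the
  coarse simplex spanned by those coarse vertices whose coarse hat
  functions are positive throughout $\omega_i$. All other coarse hat
  functions are $O(H)$ on $\omega_i$. So $\tau$ is not empty, and
  $\omega_i$ lies in the open star of $\tau$, within distance $O(H)$
  of~$\tau$.

  Suppose that $j=\dim\tau\ge1$. Extend each coarse tetrahedron
  containing $\tau$, with its mesh, to its tangent cone along $\tau$.
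  The resulting mesh agrees with $\mathcal{T}_h$ on the star of
  $\tau$. It is invariant under the lattice of rank $j$ generated by
  the edge vectors of $\tau$ divided by $n$. Keep the cells within a
  distance $CH$ of the affine hull of $\tau$, and identify them modulo
  $\nu$ times this lattice. Here $C$ and the power of two
  $\nu\simeq m$ are chosen large enough for every patch associated
  with $\tau$ to be embedded. With zero boundary values, this is a
  local model with $O(m^3)$ cells, and it depends only on~$\tau$.

  The matrix $A_i$ is block circulant in $j$ directions. The fast
  Fourier transform reduces it to $\nu^j$ Hermitian positive definite
  systems. Each has $O(m^{3-j})$ unknowns on a grid of dimension
  $3-j$, with couplings of bounded range. For $j=2,3$ these systems
  have bounded bandwidth. For $j=1$, nested dissection factorises each
  in $O(m^3)$ operations and solves it in $O(m^2\log(1+m))$. All
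  factorisations thus cost $O(m^4)$, and each of the $O(N/m^3)$
  patches costs $O(m^3\log(1+m))$ per application.

  There are only $O(1)$ patches for which $\tau$ is a vertex. For
  these the model is the closed star of $\tau$, shrunk about $\tau$ by
  a factor $\nu/n\le1$ so as still to contain $\omega_i$, with
  $\nu\simeq m$ a power of two. If $H>H_0$, there are $O(1)$ patches
  in all, and the model is the whole mesh. In both cases we impose
  zero boundary values. The model is then a regular refinement of one
  of finitely many meshes, up to scaling, with $O(m^3)$ cells and
  diameter $O(H)$. So $\norm{z}_H\simeq\norm{\nabla z}$ on $V_i$, and
  the BPX preconditioner~\cite{BPX,Oswald} supplies
  $\hat L_i^{-1}\simeq L_i^{-1}$ at cost $O(m^3)$. The operator
  $D_i\hat L_i^{-1}D_i^T+m^{-2}I$ is equivalent to $\Sigma_i$ and has
  condition number $O(m^2)$. A fixed number $O(m)$ of Chebyshev steps
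  for it gives a symmetric operator equivalent to $\Sigma_i^{-1}$, at
  cost $O(m^4)$. Using this operator in~\eqref{eq:Wm} changes
  $W_m^{-1}$ only up to spectral equivalence.
\end{proof}

\begin{theorem}
  \label{thm:main}
  Consider Taylor--Hood elements of fixed degree satisfying
  \eqref{eq:lbb}, on shape-regular, quasi-uniform meshes of a bounded,
  connected Lipschitz polygon or polyhedron. Let $P_0$ and $T$
  satisfy~\eqref{eq:PT}. For every constant $\alpha\ge-1/3$ there are
  explicit symmetric positive definite matrices $W$ and $P$ such that,
  for every bounded $k\ge0$, all eigenvalues of
  \[
    \mathrm{diag}(P_0,W,T)^{-1}\mathcal{K}\qquad\mbox{and of}\qquad
    \mathrm{diag}(P,T)^{-1}\mathcal{A}
  \]
  satisfy
  \begin{equation}
    \label{eq:main}
    c\,\delta_-\le|\lambda|\le C\,\delta_+ ,
  \end{equation}
  with $c,C>0$ independent of $h$, $\alpha$ and $k$. The cost of
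  $W^{-1}$ is as follows.
  \begin{itemize}
  \item[{\rm(a)}] For $P^2$--$P^1$ elements on regular refinements of
    a fixed planar triangulation, set-up and application cost $O(N)$.
  \item[{\rm(b)}] On any of the above meshes with $d=2$, set-up costs
    $O(N(2+\alpha)^{1/2})$ and application costs $O(N\log(2+\alpha))$.
  \item[{\rm(c)}] On regular refinements of a fixed tetrahedral mesh,
    set-up and application cost $O(N\log(2+\alpha)+(2+\alpha)^2)$.
  \end{itemize}
  One application of $P^{-1}$ takes at most
  $C(\delta_-,\delta_+)\log(2+\alpha)$ steps, each consisting of one
  application of $P_0^{-1}$, one of $W^{-1}$ and $O(N)$ further
  operations.
\end{theorem}
\begin{proof}
  In case (a) take $W=W_{\rm ML}$, or $W=\Sigma$ on the two meshes
  with $J<2$. Otherwise take $W=W_{m_\alpha}$, realised as in
  Lemma~\ref{lem:cost} in cases (b) and (c). By
  Theorems~\ref{thm:local} and~\ref{thm:multilevel}, \eqref{eq:W}
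  holds after $\delta_\pm$ are multiplied by fixed constants.
  Theorem~\ref{thm:eig} then gives~\eqref{eq:main} and the statement
  about $P$, and Lemma~\ref{lem:cost} gives (b) and (c).

  For (a), the spaces $\mathcal{U}_j$ are nested and have local bases
  of size $O(4^j)$. The double sum in~\eqref{eq:WML} is therefore
  evaluated by one sweep of restrictions and one of prolongations, in
  $O(N)$ operations. A spanning set of $\mathcal{N}$ of bounded size
  is found by solving linear systems on $\mathcal{T}_0$, so
  $\Pi_{\mathcal N}$ is also set up and applied in $O(N)$ operations.
\end{proof}

Suppose that $\delta_\pm$ are fixed and that $P_0^{-1}$ and $T^{-1}$
cost $O(N)$. By~\eqref{eq:main}, MINRES reduces the preconditioned
residual by a factor $\varepsilon\le1/2$ in $O(\log(1/\varepsilon))$
iterations. In case (a), applied to~\eqref{eq:three}, it therefore
needs $O(N\log(1/\varepsilon))$ operations for all $\alpha$ and $k$.
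By comparison, using a Laplacian preconditioner for $A$ in the theorem
of~\cite{RWKW} gives equivalence constants whose ratio grows
like~$\alpha$.

In case (b), the set-up can be balanced against the iterations. Take
$W=W_m$ with $1\le m\le m_\alpha$, and put $\kappa=m_\alpha^2/m^2$.
By~\eqref{eq:local} and Theorem~\ref{thm:eig}(i),
$\kappa^{-1}\lesssim|\lambda|\lesssim1$. The matrix $\mathcal{K}$ has
exactly $N$ positive eigenvalues, and the Rayleigh quotient of
$(u,0,0)$ is at least $\delta_-$, the constant in~\eqref{eq:PT}. So
every positive $\lambda$ is at least $\delta_-$, and on the whole
spectrum
\[
  \kappa^{-1}\lesssim\lambda(\lambda-\delta_-/2)\lesssim1 .
\]
Chebyshev polynomials in this quadratic show that MINRES needs
$O(\sqrt\kappa\log(1/\varepsilon))$ iterations. With
$m=(2+\alpha)^{1/4}$, the total work on an unstructured quasi-uniform
planar mesh, including set-up, is
\[
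  O\bigl(N(2+\alpha)^{1/4}\log(2+\alpha)\log(1/\varepsilon)\bigr).
\]
The same argument with the mass matrix in place of $W$ gives
$O(N(2+\alpha)^{1/2}\log(1/\varepsilon))$.

\section{Conclusions}
\label{s:conclusions}

We have shown that the Taylor--Hood discretisation of the simplified
McKenzie equations on quasi-uniform meshes has block diagonal
preconditioners whose eigenvalue bounds depend on neither the mesh
size, the permeability nor the constant bulk viscosity. Only
preconditioners for the vector Laplacian and for a scalar
reaction--diffusion operator are assumed. The discrete solution is
that of~\cite{RWKW}, and no Scott--Vogelius stability is needed. For
$P^2$--$P^1$ elements on regularly refined planar meshes the new block
has linear cost for every~$\alpha$. On regularly refined tetrahedral
meshes its cost is within a factor $\log(2+\alpha)$ of linear once
$N\gtrsim(2+\alpha)^2$.

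Several limitations remain. On unstructured tetrahedral meshes the
eigenvalue bounds hold, but we have not shown that the patch problems
can be solved cheaply enough to save work. The constants in cases (a)
and (c) of Theorem~\ref{thm:main} are allowed to depend on the coarse
mesh itself, and not only on its shape regularity. Graded meshes and
variable viscosities are not covered, and we report no computations.
Finally, the results concern the solution of the discrete system. They
do not alter its accuracy, which may suffer from locking when $\alpha$
is very large~\cite{BS}.

\end{document}
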